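# A direct proof of locally optimal power against a high-dimensional alternative

Claude

*Autonomous unpublished manuscript*

## Abstract

Goeman, van de Geer and van Houwelingen showed that a quadratic score test of a point null hypothesis has the largest average slope of the power function among all tests of the same size. We prove this with one application of dominated convergence and one pointwise inequality. The proof needs no auxiliary model and no differentiation under the integral sign. It works under the original assumption of a bounded loglikelihood with two bounded derivatives, read as uniform in the data, and more generally when the second-order remainder of the likelihood ratio has an integrable bound. An example shows that the result fails if the bounds may depend arbitrarily on the data. We average over directions before taking the slope, which agrees with the original formulation whenever that formulation is defined. Under the same assumptions the result extends to all centred priors with finite covariance, provided the model is defined for all parameter values.

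## 1 Introduction

When a model has many parameters, a test of the hypothesis that all of them vanish must divide its power over many directions. One way to compare tests is to draw a direction at random and ask how fast the power grows, on average, as the parameter leaves zero. Goeman, van de Geer and van Houwelingen (2006) proved, under boundedness conditions on the loglikelihood, that the best test in this sense rejects for large values of a quadratic form in the score. This is their main result. It is Lemma 4 in Goeman (2006, Chapter 5), whose lemmas we cite as G1 to G4.

Their proof has three stages. Lemma G2 establishes the optimality of one-parameter score tests. Lemma G3 computes the score for a variance hyperparameter, using l'Hôpital's rule. Lemma G4 applies G2 in the marginal model and carries the conclusion back to the original model.

An older approach studies the curvature of the power function (Isaacson, 1951; Müller-Funk, Pukelsheim and Witting, 1985). The closest result is that of SenGupta and Vermeire (1986), who maximize mean local power among locally unbiased tests. In this approach one differentiates the power function twice, averages its Taylor expansion, and applies the generalized Neyman–Pearson lemma. With the unbiasedness constraints left out, this gives the shortest earlier route to G4 that we know.

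Here we remove the linear term of the likelihood ratio before taking any limit. This does not change the average power, because the direction has mean zero. What remains is of second order, and a single limit produces both the test statistic and the average slope of every test.

The ingredients are old. The second-order expansion of a mixed likelihood is familiar from tests for heterogeneity (Neyman and Scott, 1966; Cox, 1983; Chesher, 1984; Gu, 2016), and Wang (2026) uses a likelihood ratio expansion for finite-sample power comparisons in a two-sample problem. The closing inequality is that of Neyman and Pearson (1933). Our contribution is the shorter argument, together with a precise account of its assumptions.

The main result is Lemma 1, whose proof uses no other lemma. Sections 4 to 6 examine its scope, and all lemmas are proved in Section 8.

## 2 The score test

Let $y$ have a jointly measurable density $f(\beta;y)$ with respect to a σ-finite measure $\mu$, where $\beta$ is a $p$-vector. We test $H_0:\beta=0$, with no unknown nuisance parameters, and write $E_0$ for expectation under $H_0$. We assume throughout that the densities have a common support for $\|\beta\|\le\delta$, for some $\delta>0$. This is automatic if the loglikelihood is finite almost everywhere. Put

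$$L(\beta)=\frac{f(\beta;y)}{f(0;y)},\qquad \ell=\log L,\qquad s=\nabla\ell(0),\qquad J=-\nabla^2\ell(0).$$

Thus $s$ is the score and $J$ is the observed information. Derivatives are total derivatives in $\beta$. Wherever $\ell$ is twice differentiable, the chain rule gives

$$\nabla^2L=L\,(\nabla\ell\,\nabla\ell'+\nabla^2\ell).\tag{1}$$

The remainder of $L$ after its linear term, and its quadratic Taylor term, are therefore

$$R(\beta)=L(\beta)-1-s'\beta,\qquad Q(\beta)=\tfrac12\beta'(ss'-J)\beta .$$

The regularity assumption of Goeman et al. is the following, with the uniformity in $y$ made explicit.

**(B)** For almost all $y$, the loglikelihood and its first two derivatives exist for $\|\beta\|\le\delta$ and are bounded there by a constant not depending on $y$.

We need only a consequence of it.

**(D)** For almost all $y$, $\ell$ is twice differentiable at $0$ and $|R(\beta)|\le G(y)\|\beta\|^2$ for $\|\beta\|\le\delta$, where $E_0G<\infty$.

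A test is a measurable function $\varphi(y)$ with values in $[0,1]$, for instance the indicator of a critical region. Its power function is $w(\beta)=\int\varphi f(\beta;y)\,d\mu$, which equals $E_0[\varphi L(\beta)]$ for $\|\beta\|\le\delta$. Given a positive semidefinite matrix $\Sigma$ and a constant $k$, the score test is

$$\bar\varphi=1\{S\ge k\},\qquad S=\tfrac12s'\Sigma s-\tfrac12\operatorname{trace}(\Sigma J).$$

We write $\bar w$ for its power function.

## 3 Locally optimal power

For a random direction $\xi$, define the average slope of a power function, with respect to $\tau^2$, by

$$D(w)=\lim_{\tau\downarrow0}\frac{E_\xi[w(\tau\xi)]-w(0)}{\tau^2}.$$

**Lemma 1 (Optimal average slope)** *Assume (B), or only (D). Let $\xi$ be any random vector with $\|\xi\|\le1$, $E\xi=0$ and $E(\xi\xi')=c\Sigma$ for some $c\ge0$. Then $D(w)$ exists for every test $\varphi$, and*

$$D(w)=c\,E_0[\varphi S].\tag{2}$$

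*We have $D(w)\le D(\bar w)$ in each of the two cases*

*(i) $w(0)=\bar w(0)$;*

*(ii) $w(0)\le\bar w(0)$ and $k\ge0$.*

*Moreover, for every test,*

$$D(w)=E_\xi\Big[\frac{d}{d\tau^2}w(\tau\xi)\Big|_{\tau=0+}\Big]\tag{3}$$

*whenever the expectation on the right is defined.*

Lemma G4 is the case $\Sigma=I$, written in the form (3). The uniform distribution on the unit sphere has $c=1/p$, and that on the solid ball has $c=1/(p+2)$. The distribution of $\xi$ need not be symmetric, and the competing test need not be unbiased.

The qualification after (3) cannot be removed, even for the score test. Let $y$ be Bernoulli with success probability $e^\beta/(3+e^\beta)$, so that (B) holds, and let $\Sigma=1$. Then $S=3/16$ at $y=1$ and $S=-1/16$ at $y=0$. For $k=0$ we get $\bar w(\beta)=e^\beta/(3+e^\beta)$. Its slopes with respect to $\tau^2$ in the directions $+1$ and $-1$ are $+\infty$ and $-\infty$, so they have no average. The quantity $D(w)$, which is also what the original proof compares, avoids this difficulty.

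## 4 The regularity condition

The original statement does not say how its bounds may depend on $y$. Condition (D) covers constant bounds. By Taylor's theorem it also covers any bound on $\nabla^2L$ that is integrable under $H_0$. Arbitrary dependence on $y$ would make the result false.

To see this, take a smooth function $h:\mathbb R\to[0,1]$ supported in $[1,2]$, with integral $a>0$. For $-1<y<1$ and $0<|\beta|\le\frac12$, put

$$f(\beta;y)=\tfrac12+\tfrac18\operatorname{sign}(y)\{2h(|y|/\beta^2)-a\beta^2\},\qquad f(0;y)=\tfrac12 .$$

These are densities with values in $[\frac14,\frac34]$. For fixed $y\ne0$ the term in $h$ vanishes near $\beta=0$. Hence the loglikelihood is smooth in $\beta$, and its first two derivatives have finite bounds depending on $y$.

With $\Sigma=1$ we find $S=-a\operatorname{sign}(y)/4$. The score test with $k=0$ rejects for negative $y$ and has power $\frac12-a\beta^2/8$. The test that rejects for positive $y$ has the same size and power $\frac12+a\beta^2/8$, so its slope is strictly larger.

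## 5 Unbounded priors

Goeman et al. arrive at $S$ by putting $\beta=\tau b$ for a random vector $b$ and differentiating the logarithm of the marginal density $\bar f(\tau^2;y)=E_b[f(\tau b;y)]$. Lemma 1 does not need this interpretation. The next lemma recovers it, and also admits priors such as the normal and the double exponential.

**Lemma 2 (Marginal score)** *Assume (D), and let $f(\beta;\cdot)$ be a density for every $\beta\in\mathbb R^p$. If $Eb=0$ and $E(bb')=\Sigma$, then*

$$\int\Big|\frac{\bar f(\tau^2;y)-f(0;y)}{\tau^2}-Sf(0;y)\Big|\,d\mu\to0\qquad(\tau\downarrow0).\tag{4}$$

*Consequently (2) and the inequality of Lemma 1 hold with $\xi=b$ and $c=1$. Also, $\frac{d}{d\tau^2}\log\bar f(0;y)=S$ for almost every $y$ at which this derivative exists.*

## 6 The linear model

Let $y\sim N(X\beta,\sigma^2I)$, with $X$ a fixed $n\times p$ matrix and $\sigma^2$ known. The score $\sigma^{-2}X'y$ is unbounded unless $X=0$, so (B) fails. Condition (D) still holds, because only the last of the three bounds in (B) is needed.

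**Lemma 3 (Bounded information)** *Suppose that, for almost all $y$, $\ell$ is twice differentiable for $\|\beta\|\le\delta$ and the operator norm of $\nabla^2\ell$ is bounded there by a constant $M$ not depending on $y$. Then (D) holds with a smaller radius.*

The reason is that bounded information forces the score to have light tails. Klyne and Shah (2023) prove a related fact for location scores.

In the linear model $\nabla^2\ell=-\sigma^{-2}X'X$ is constant. Rejecting for large $y'X\Sigma X'y$ is therefore optimal in the sense of Lemma 1, also when $p>n$. Lemma 3 likewise covers generalized linear models with canonical link, fixed design and known dispersion, if $0$ is interior to the natural parameter space. In those models $\nabla^2\ell$ is continuous and free of $y$.

## 7 Discussion

The original proof differentiates under an integral four times: once in G2, twice in G3 and once in G4. It also needs l'Hôpital's rule, and a bound on the derivative of the marginal density in order to apply G2. The curvature approach differentiates under the integral twice and then averages the remainder of an expansion of the power function.

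The proof below replaces these steps by one dominated limit, so the optimality inequality is reached without first showing that the power function is smooth. The same limit is used again, with the direction held fixed, only to translate the result into the notation (3). The saving over the curvature approach is smaller than the saving over the original proof, and it lies in the analysis, since all three arguments end with the Neyman–Pearson comparison.

The proof also gives the exact loss from using another test, in equation (5). If $c>0$, a test satisfying (i) or (ii) can attain the optimal slope only if it agrees with the score test almost surely on $\{S\ne k\}$ under $H_0$. Like G4, these results concern a simple null hypothesis and say nothing about estimated nuisance parameters.

## 8 Proofs of the lemmas

**Proof of Lemma 1:** Under (B) the Hessian (1) is bounded, so Taylor's theorem gives (D) with constant $G$. Assume (D). Then $s$ is integrable, because $s'\beta=L(\beta)-1-R(\beta)$ for all small $\beta$.

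Let $E$ denote expectation over independent $y$ and $\xi$, with $y$ drawn under $H_0$. Since $E[\varphi s'\xi]=0$, for $0<\tau\le\delta$ we have

$$\frac{E_\xi[w(\tau\xi)]-w(0)}{\tau^2}=E\Big[\varphi\,\frac{L(\tau\xi)-1}{\tau^2}\Big]=E\Big[\varphi\,\frac{R(\tau\xi)}{\tau^2}\Big].$$

The last quotient is at most $G$ in absolute value. By Taylor's theorem it tends to $Q(\xi)$, whose mean over $\xi$ is $cS$. Dominated convergence gives (2).

Now $\bar\varphi-\varphi$ is nonnegative where $S\ge k$ and nonpositive elsewhere. Hence, under (i) or (ii),

$$D(\bar w)-D(w)=c\,E_0[(\bar\varphi-\varphi)(S-k)]+ck\{\bar w(0)-w(0)\}\ge0.\tag{5}$$

This proves optimality.

For (3), put $g=E_0[\varphi s]$, so that $w(\tau\xi)-w(0)=\tau g'\xi+E_0[\varphi R(\tau\xi)]$. By the same limit with $\xi$ fixed, the slope in direction $\xi$ is $E_0[\varphi Q(\xi)]$ if $g'\xi=0$, and otherwise it is infinite with the sign of $g'\xi$. Since $g'\xi$ has mean zero, there are two cases. Either both signs have positive probability, and the expectation in (3) is undefined, or $g'\xi=0$ almost surely, and it equals $E[\varphi Q(\xi)]=D(w)$. □

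**Proof of Lemma 2:** Set $s$ and $J$ to zero outside the support of $f(0;\cdot)$, and let

$$r(\beta)=\int\big|f(\beta;y)-f(0;y)\{1+s'\beta+Q(\beta)\}\big|\,d\mu .$$

Since $Q(\beta)=\lim_{\tau\downarrow0}R(\tau\beta)/\tau^2$, we have $|Q(\beta)|\le G\|\beta\|^2$ for all $\beta$. For $\|\beta\|\le\delta$ it follows that

$$r(\beta)=E_0|R(\beta)-Q(\beta)|\le2\|\beta\|^2E_0G,$$

and dominated convergence gives $r(\tau u)/\tau^2\to0$ for every fixed $u$. For $\|\beta\|>\delta$ we use that densities integrate to one:

$$r(\beta)\le2+\|\beta\|\,E_0\|s\|+\|\beta\|^2E_0G .$$

Thus $r(\beta)\le C\|\beta\|^2$ for all $\beta$ and some constant $C$. As $E\|b\|^2<\infty$, dominated convergence gives $E_b[r(\tau b)]/\tau^2\to0$. This quantity bounds the integral in (4), because $E_b[1+\tau s'b+Q(\tau b)]=1+\tau^2S$.

Integrating against $\varphi$ now yields (2), and (5) follows as before. Finally, (4) implies almost everywhere convergence along a sequence $\tau_j\downarrow0$. This identifies the marginal score with $S$ at almost every point where it exists. □

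**Proof of Lemma 3:** Put $m=M\delta^2/2$. For $\|\beta\|\le\delta$, Taylor's theorem gives $|\ell(\beta)-s'\beta|\le m$, so

$$E_0e^{s'\beta}\le e^mE_0L(\beta)=e^m .$$

With $\varepsilon=\delta/\sqrt p$ we have $e^{\varepsilon\|s\|}\le\sum_j(e^{\delta s_j}+e^{-\delta s_j})$, which is therefore integrable. For $\|\beta\|\le\varepsilon/2$, equation (1) gives

$$\|\nabla^2L(\beta)\|\le e^{m+\varepsilon\|s\|/2}\{(\|s\|+M\delta)^2+M\}.$$

The right side is at most a constant times $e^{\varepsilon\|s\|}$. Taylor's theorem now gives (D) with radius $\varepsilon/2$. □
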